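# Self-improvement for imperfect-information games: Matching the best small patch of a blueprint without traversing the game

Claude

*Autonomous unpublished manuscript*

**An AI for a large imperfect-information game starts from a blueprint strategy whose flaws lie in unknown places. We show that in two-player zero-sum perfect-recall games, the cost of matching a local repair is governed by the size of that repair. Our first algorithm does not know the game tree and learns only by playing. Given a budget s, its expected winnings over T hands against adaptive opponents are within Õ(√(sT)) of those of any fixed strategy that rebuilds subtrees of the blueprint containing s actions. Our second algorithm needs no opponent. It uses local access to the rules and estimates, with total error Δ, of what each opponent action gives away against the blueprint. With Õ(n/ε) expected queries and Õ(n/ε²) expected time, it comes, with probability at least 3/4, within 2Δ + ε of the least exploitability attainable by re-solving any subgames with n leaves in total. The hidden factors are polynomial in the depth, the branching factor, and logarithms. The regret and query bounds are optimal up to those factors.**

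Libratus defeated top professionals in a poker game with $10^{161}$ decision points without solving that game (*1*). It computed an approximate strategy, called the blueprint, and then repaired it. One module re-solved subgames during play. Another, the self-improver, watched the opponents and rebuilt a few branches each night.

The theory of such repairs begins once their location has been chosen. Given a set of subgames and suitable value estimates, safe subgame solving nearly matches the best strategy that changes only those subgames (*1*–*4*). This theory does not say where the blueprint is wrong. Libratus made that choice with a heuristic score on the opponents' bet sizes.

The choice is hard for two reasons. First, repairs interact. Closing one hole sends the opponent to another, and the right play in one subgame depends on the rest of the game. Second, the candidates can be exponentially numerous, so even a tiny fixed effort for each is unaffordable. Methods that learn the whole game avoid the choice, but their guarantees degrade polynomially with its size (*5*–*8*).

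In this paper we show that the location of a repair need not be known. The repair also need not consist of subgames that are common knowledge.

## Self-improvement approach

We present three results:

(i) An online self-improver uses the opponents' play to compete with every small patch of the blueprint.

(ii) An offline self-improver uses value estimates to compete with every small set of re-solved subgames.

(iii) Lower bounds show that the regret of the first and the query count of the second are nearly optimal. They also show that opponents can reveal flaws that these value estimates cannot.

Throughout, the game is finite, two-player, zero-sum, and has perfect recall. Player 2 (P2) improves a blueprint $\sigma^0$ against Player 1 (P1). P2's payoff $u$ lies in $[0,1]$. The exploitability of a P2 strategy is the value of the game minus the strategy's worst-case expected payoff. All proofs are in the supplementary material.

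## Self-improvement from the opponents' play

P2's decision points, or information sets (infosets), form a forest. A *patch* is a strategy that departs from the blueprint in two ways. It *rebuilds* some disjoint subtrees of this forest, playing arbitrarily throughout them. It also *adjusts* some individual infosets outside those subtrees.

The *size* of a patch is the number of actions at rebuilt or adjusted infosets. Adjusting the first decision of the game is therefore cheap, however much lies below it. The *order* is the largest number of adjusted infosets strictly above any adjusted infoset or rebuilt subtree. A patch that only rebuilds has order zero.

The AI plays $T\ge2$ hands. It sees its own infosets as it reaches them, the legal actions and blueprint probabilities there, and its final payoff. It knows that it acts at most $d$ times per hand, with at most $A\ge 2$ actions each time. It knows nothing else about the game. The opponent's strategy $\tau_t$ on hand $t$ may depend on everything that happened before.

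**Theorem 1.** *Let $L=\ln(AdT)$ and $\eta>0$. Algorithm 1 uses $O(d(d+A))$ operations per hand. For every fixed patch $\sigma^*$ of order at most $r$ and size at most $s$, where $s\geq1$, its payoffs $u_t$ satisfy*

$$\mathbb E\sum_{t=1}^T\big(u(\sigma^*,\tau_t)-u_t\big)\le \frac{125\,(2dA)^r d^3L^3\,s}{\eta}+3\eta\, d^2L^2\,T .$$

*Tuning $\eta$ to given $s$ and $r$ makes this regret at most $40(dL)^{5/2}\sqrt{(2dA)^r sT}$.*

The numbers of infosets, chance outcomes, and opponent actions do not appear, even inside a logarithm. There are three immediate consequences.

(i) If some patch of size $s$ and order $r$ is an equilibrium strategy, the bound limits what any opponents can expect to win beyond the value of the game.

(ii) If the opponents confine themselves to a fixed repertoire, such as a few bet sizes, then $s$ needs to count only the infosets that this repertoire can reach. The algorithm behaves identically in the restricted game, so the theorem applies to that game.

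(iii) If the opponent always plays within $\beta$ of a best response, the repair works against everyone. The strategy used on a uniformly random hand then has expected exploitability at most that of $\sigma^*$, plus $\beta$, plus the regret divided by $T$.

The main idea is a rule for funding exploration. Each infoset earns a budget in proportion to how often a slightly perturbed blueprint would reach it. It spreads that budget evenly over the actions discovered below it. An infoset then learns at the fastest rate that it or any ancestor can fund. A hand passes through at most $d$ infosets, so spending per hand stays small no matter how many subtrees are being tried. Yet every subtree is funded well enough to be learned after losses proportional to its own size.

The closest earlier work is on learning extensive-form games from sampled play. Near-optimal regret is known when the player's tree is given (*6*, *7*) and when it is not (*7*, *8*; see also *9*). The bounds in (*6*–*8*) grow as the square root of the size of the whole tree. Theorem 1 replaces that size by the size of an unknown patch, at the price of larger depth and logarithmic factors. State-free reinforcement learning removes the dependence on unreachable states, but not on reachable ones (*10*). Favoring one given strategy has been studied for bandits (*11*) and for games (*12*), with size-dependent bounds against the other strategies.

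Our update along the path of play follows (*5*, *6*), and setting learning rates from estimated reach follows (*7*). Mixing back toward the prior follows (*13*), and the notion of order echoes limited discrepancy search (*14*). To our knowledge, the funding rule and the resulting guarantee are new.

## Subgame solving without knowing the subgames

An AI would rather find its flaws before its opponents do. We now show that the values used in safe subgame solving are enough to locate the subgames worth solving.

The *gift* $g(J,a)$ of action $a$ at a P1 infoset $J$ is what P1 gives up against the blueprint by choosing $a$ instead of a best action, if she best responds afterward (*1*, *4*). We weight it by the probability that chance and the blueprint play to $J$. We assume nonnegative estimates $\hat g$, with at least one zero at each infoset. Their *total error* is at most $\Delta$ if, for every P1 strategy $\tau$,

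$$\Big|\sum_{J,a}\pi^\tau(J,a)\,\big(\hat g(J,a)-g(J,a)\big)\Big|\le\Delta .$$

Here $\pi^\tau(J,a)$ is the product of P1's probabilities up to and including $a$. In this section, $d$ bounds the number of moves in a hand and $A$ bounds the number of actions at any node, including chance nodes. An error of $\delta$ in each gift, before weighting, gives $\Delta\le d\delta$.

The game is accessed through two kinds of query. The first takes a history and returns its payoff, or else its infoset, its actions, and their chance probabilities, blueprint probabilities, or estimated gifts. The second returns the next history in a given P2 infoset.

**Theorem 2.** *Let $n\ge1$ be an integer, let $0<\varepsilon\le1$, and suppose the gift estimates have total error at most $\Delta$. Let $\sigma^*$ be the least exploitable strategy obtainable by rebuilding subtrees that have at most $n$ leaves of the game below them in total. Algorithm 2 has the following properties.*

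*(a) With probability at least 3/4, its output has exploitability at most $2\Delta+\varepsilon$ above that of $\sigma^*$.*

*(b) Its output always has exploitability at most $\Delta$ above that of the blueprint.*

*(c) In expectation it makes $O(d^2n\log(2n)/\varepsilon)$ queries, performs $O(A^2d^5n\log(2n)/\varepsilon^2)$ operations, and rebuilds subtrees with $O(n\log(2n)/\varepsilon)$ leaves below them.*

The algorithm maintains an approximate best response to its current strategy. Gifts make this possible without reading the unchanged part of the game. It occasionally plays the blueprint against that response and opens a subtree it meets, with probability inversely proportional to the subtree's size. A needed subtree that remains closed cannot keep causing losses, because the hands that cause them tend to open it. Open infosets are also updated at rates inversely proportional to the cost of doing so.

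The subgame-solving theorem of Brown and Sandholm has a similar $2\Delta$ term (*1*), but neither result implies the other. Their subgames are given, and may have unbounded total size because each is solved only when reached. Their estimates concern play against $\sigma^*$. Our subtrees are unknown and have bounded total size, and our estimates concern play against the blueprint.

Knowledge-limited subgame solving also avoids common knowledge, but chooses its region by distance from the current infoset (*15*). Warm starting reduces the number of passes over the game (*16*), whereas we make no full pass. Certificate-finding methods expand a tree from the root using payoff bounds, and their cost depends on the tree they expand (*17*). We borrow learning against a best response from (*18*), infrequent updates from (*19*), and size-balanced sampling from (*6*).

**Corollary.** *Suppose a game is stored together with P1's best-response values against the blueprint. Then $k$ leaves are added or changed, by giving either player new actions or by altering payoffs. Extend the blueprint arbitrarily to new infosets, and give zero probability to new actions at old ones. After $O(kdA)$ operations, Theorem 2 applies to the new game with $\Delta=0$.*

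## Theoretical evaluation

**Theorem 3.** *The following hold in the worst case. In (b) through (d), the algorithm must succeed with probability at least 2/3.*

*(a) Let $s\ge\max\{8,2rA\}$ and $T\ge A^rs$. With the feedback of Theorem 1, regret $\Omega(\sqrt{A^rsT})$ is unavoidable, even when $d\le r+\log_2 s$.*

*(b) Let $n\ge2$ and $\varepsilon\le1/4$. Coming within $\varepsilon$ of the strategy $\sigma^*$ of Theorem 2 requires $\Omega(n/\varepsilon)$ expected queries, even with exact gifts, $A=2$, and $d=O(\log(n/\varepsilon))$.*

*(c) Without gifts, reaching exploitability below 1/2 requires a number of queries linear in the size of the game. This holds at logarithmic depth, even if rebuilding one subtree with two leaves gives an equilibrium strategy.*

*(d) With exact gifts, the same linear bound holds if we are promised only that adjusting one infoset gives an equilibrium strategy.*

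Part (d) explains why Theorem 2 counts the leaves below a change, while Theorem 1 charges an adjustment only for its own actions. It also gives a formal reason to learn from opponents, as Libratus did. An opponent who profits from a deeply hidden refutation has to play it.

## Conclusions

When a small patch would improve a blueprint, an AI can obtain nearly the same improvement without being told where the patch is. Either the opponents' play or the blueprint's gifts can locate it, under the respective size measures above.

These guarantees say little when a blueprint's errors are spread over the whole game. Theorem 1 bounds expected total winnings, not exploitability on each hand. The depth factors are not optimized, and we report no experiments.

## References and notes

1. N. Brown, T. Sandholm, *Science* **359**, 418–424 (2018).
2. N. Burch, M. Johanson, M. Bowling, Solving imperfect information games using decomposition, *AAAI* (2014).
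3. M. Moravčík *et al.*, Refining subgames in large imperfect information games, *AAAI* (2016).
4. N. Brown, T. Sandholm, Safe and nested subgame solving for imperfect-information games, *NIPS* (2017).
5. T. Kozuno, P. Ménard, R. Munos, M. Valko, Learning in two-player zero-sum partially observable Markov games with perfect recall, *NeurIPS* (2021).
6. Y. Bai, C. Jin, S. Mei, T. Yu, Near-optimal learning of extensive-form games with imperfect information, *ICML* (2022).
7. C. Fiegel *et al.*, Adapting to game trees in zero-sum imperfect information games, *ICML* (2023).
8. Minimax regret in extensive-form games with unknown trees, arXiv:2612.33765.
9. Learning Nash equilibria in unknown game trees with bandit feedback, arXiv:2612.47225.
10. M. Chen, A. Pacchiano, X. Zhang, State-free reinforcement learning, *NeurIPS* (2024).
11. T. Lattimore, The Pareto regret frontier for bandits, *NIPS* (2015).
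12. A. Müller *et al.*, Best of both worlds: Regret minimization versus minimax play, *ICML* (2025).
13. H. Fang, N. Harvey, V. Portella, M. Friedlander, Online mirror descent and dual averaging: Keeping pace in the dynamic case, *ICML* (2020).
14. W. Harvey, M. Ginsberg, Limited discrepancy search, *IJCAI* (1995).
15. B. H. Zhang, T. Sandholm, Subgame solving without common knowledge, *NeurIPS* (2021).
16. N. Brown, T. Sandholm, Strategy-based warm starting for regret minimization in games, *AAAI* (2016).
17. B. H. Zhang, T. Sandholm, Finding and certifying (near-)optimal strategies in black-box extensive-form games, *AAAI* (2021).
18. M. Johanson, N. Bard, N. Burch, M. Bowling, Finding optimal abstract strategies in extensive-form games, *AAAI* (2012).
19. Y. Zhou *et al.*, Lazy-CFR, arXiv:1810.04433.
20. M. Zinkevich, M. Johanson, M. Bowling, C. Piccione, Regret minimization in games with incomplete information, *NIPS* (2007).
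21. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire, *SIAM J. Comput.* **32**, 48–77 (2002).

# Supplementary material

## Notation and background

For P2 infosets, $I\prec J$ means that $I$ is a strict ancestor of $J$. The number of actions at $I$ is $m(I)$. For a P2 strategy $\sigma$, let $\pi^\sigma(I)$ be the product of P2's probabilities on the way to $I$, and let $\pi^\sigma(I,J)$ be the product from $I$ to $J$. We use the same notation for leaves $z$, and abbreviate $\pi^{\sigma^0}$ and $\pi^{\sigma^*}$ to $\pi^0$ and $\pi^*$. Chance's contribution is $\pi^c$.

Let $\rho^\tau(I)$ be the sum, over histories in $I$, of the product of chance's and P1's probabilities. Then $\pi^\sigma(I)\rho^\tau(I)$ is the probability of reaching $I$, so

$$\sum_I\pi^\sigma(I)\rho^\tau(I)\le d. \tag{S1}$$

Write $v(\sigma)=\min_\tau u(\sigma,\tau)$. For the patch $\sigma^*$, let $S$ be the set of roots of rebuilt subtrees and let $M$ be the set of adjusted infosets. Arithmetic, exponentials, logarithms, random draws, and table lookups each count as one operation.

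## Further details of the online self-improver

Let $\kappa=(AdT)^{-2}$. The prior $q(I)$ mixes $\sigma^0(I)$ with the uniform distribution, giving the latter weight $\kappa$. The strategy $\tilde\sigma$ does the same with weight $1/(2d)$, and $\tilde\pi$ denotes its reach.

Each infoset that has been seen stores four things: a distribution $\sigma(I)$, an inverse learning rate $c(I)$, a reach estimate $\Theta(I)$, and a count $w(I)$ of actions seen at or below it. Initially $\sigma(I)=q(I)$ and the three numbers are zero.

**Algorithm 1.** Let $I_j$ be P2's $j$th infoset in the hand. Let $x_j=p_1\cdots p_{j-1}$ be the product of the probabilities of P2's earlier actions. On arriving at $I_j$:

1. If $I_j$ is new, add $m(I_j)$ to each of $w(I_1),\dots,w(I_j)$. In any case, add $1/x_j$ to $\Theta(I_j)$.
2. Compute
$$c'=\frac1\eta\min\left\{\frac{m(I_j)}{\tilde\pi(I_j)},\ \min_{i<j}\frac{w(I_i)\,\Theta(I_j)}{\tilde\pi(I_i)\,\Theta(I_i)}\right\}. \tag{S2}$$
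3. Let $\lambda=\min\{1-1/T,\ c(I_j)/c'\}$. Set $\sigma(I_j)\leftarrow\lambda\sigma(I_j)+(1-\lambda)q(I_j)$ and $c(I_j)\leftarrow c'$.
4. Draw $a_j$ from $\sigma(I_j)$, and let $p_j$ be its probability.

Suppose the hand ends after $k$ decisions by P2, with loss $\ell=1-u_t$. Set $y_{k+1}=\ell/x_{k+1}$. For $j=k,\dots,1$, writing $c_j=c(I_j)$:

5. Multiply $\sigma(I_j,a_j)$ by $e^{-y_{j+1}/c_j}$. Divide $\sigma(I_j)$ by its new sum $Z_j=1-p_j+p_je^{-y_{j+1}/c_j}$. Set $y_j=-c_j\ln Z_j$.

Each decision takes $O(d+A)$ operations.

## Further details of the offline self-improver

For a P1 infoset $J$ and action $a$, the best-response value against the blueprint is

$$B(J,a)=\sum_z\pi^c(z)\pi^0(z)u(z)+\sum_{J'}\min_bB(J',b). \tag{S3}$$

Here $z$ and $J'$ range over the leaves and P1 infosets whose last preceding P1 move is $(J,a)$. The same expression for the empty sequence of P1 moves equals $v(\sigma^0)$. The gift is $g(J,a)=B(J,a)-\min_bB(J,b)$.

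Substitute (S3) into the sum below. All minima cancel except those at P1's first infosets, which leaves

$$\sum_{J,a}\pi^\tau(J,a)g(J,a)=u(\sigma^0,\tau)-v(\sigma^0).$$

Define

$$\hat u(\sigma,\tau)=u(\sigma,\tau)-u(\sigma^0,\tau)+\sum_{J,a}\pi^\tau(J,a)\hat g(J,a),\qquad F(\sigma)=\min_\tau\hat u(\sigma,\tau).$$

The assumptions on $\hat g$ give

$$F(\sigma^0)=0,\qquad \big|F(\sigma)-\big(v(\sigma)-v(\sigma^0)\big)\big|\le\Delta. \tag{S4}$$

A minimizing $\tau$ chooses at each $J$ the first action that minimizes

$$f(J,a)=\hat g(J,a)+\sum_z\pi^c(z)\big(\pi^\sigma(z)-\pi^0(z)\big)u(z)+\sum_{J'}\min_bf(J',b), \tag{S5}$$

with the same ranges as in (S3). The expression for the empty sequence, without a gift term, is $F(\sigma)$.

The algorithm changes $\sigma$ only at *open* P2 infosets. It stores all leaves below open infosets, together with their paths from the root. If a P1 infoset has no stored leaf below it, then by induction $f=\hat g$ there and its minimum is zero. So (S5) needs to be maintained only at P1 infosets above stored leaves. A change at one leaf is propagated in $O(dA)$ operations.

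Let $N(I)$ be the number of leaves below $I$, and let $N(I,a)$ be the number below action $a$. The balanced strategy is $\mu(I,a)=N(I,a)/N(I)$. It is known at every open infoset.

**Algorithm 2.** Set $\alpha=\varepsilon/(Ad)$, $\gamma=\varepsilon/(Ad^3)$, and $T=\lceil16Ad^3n/\varepsilon^2\rceil$. Start with $\sigma=\sigma^0$ and no open infosets. In each of $T$ rounds, with $\tau$ the current minimizer:

1. *Mark.* Draw $j$ uniformly from $\{1,\dots,d\}$. Simulate a hand against $\tau$, playing $\sigma^0$ for P2's first $j-1$ decisions and $\mu$ afterward. Abandon the hand if it leaves the stored tree or if P2's $j$th infoset is not open. Mark each P2 infoset $I$ met from the $j$th onward with probability $1/N(I)$.
2. *Scout.* With probability $\gamma$, do the following. Simulate a hand of $\sigma^0$ against $\tau$. Draw $W\in\{1,\dots,n\}$ with $\Pr(W\ge i)=1/i$. For each P2 infoset $I$ on the hand, list the leaves below $I$, stopping if there are more than $W$. If $N(I)\le W$, open $I$ and all P2 infosets below it.
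3. *Update.* For each marked $I$, compute $Q(I,a)\in[0,1]$, the expected payoff against $\tau$ of playing $a$ and then $\sigma$, conditional on reaching $I$. After computing all these values, replace each marked $\sigma(I)$ by the Euclidean projection of $\sigma(I)+\alpha Q(I)$ onto the simplex. Update (S5).

Output the strategy with the largest $F$ seen, including $\sigma^0$. It is recovered by undoing later changes.

## Proof of Theorem 1

### Preliminary bounds

Note that $L\ge1$. Every action is drawn with probability at least $\kappa/(AT)\ge e^{-3L}$. After an infoset's first visit we therefore have

$$0\le\ln\Theta(I)\le3dL,\qquad 0\le\ln w(I)\le L.$$

Let $\theta_t(I)$ be the increase in $\Theta(I)$ on hand $t$, and let $\Theta_t(I)$ be the resulting total. Since $1-a/b\le\ln(b/a)$, summing over the visits to $I$ gives

$$\sum_t\frac{\theta_t(I)}{\Theta_t(I)}\le1+3dL\le4dL. \tag{S6}$$

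By perfect recall, P2's own path to an infoset is unique. Given the earlier hands, steps 1 to 4 thus define a behavior strategy with full support. Importance weighting gives the conditional expectations

$$\mathbb E\,\theta_t(I)=\rho^{\tau_t}(I),\qquad \mathbb E\,[\pi^*(z)\,y_{k+1}]=1-u(\sigma^*,\tau_t), \tag{S7}$$

where $z$ is the leaf reached.

Let $K=2(2dA)^r$. The ratio of an action's probability under $\sigma^*$ to its probability under $\tilde\sigma$ is at most $2dA$ at an adjusted infoset. It is at most $(1-1/(2d))^{-1}$ at an unchanged one. Hence

$$\pi^*(J)\le K\tilde\pi(J)\ \text{ for }J\in S\cup M,\qquad \pi^*(J)\le2dAK\tilde\pi(J)\ \text{ for unchanged }J. \tag{S8}$$

### Decomposing the regret

Consider the potential

$$\Phi=\sum_I\pi^*(I)\,c(I)\,\mathrm{KL}\big(\sigma^*(I)\,\|\,\sigma(I)\big).$$

It is nonnegative and starts at zero. By convexity of KL and the inequality $\lambda c'\le c$, step 3 at $J$ raises $\Phi$ by at most

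$$\pi^*(J)\,(1-\lambda)c'\,\mathrm{KL}\big(\sigma^*(J)\,\|\,q(J)\big).$$

Let $V(J)$ be the sum of $(1-\lambda)c'=\max\{c'/T,\ c'-c\}$ over all visits to $J$.

Step 5 changes the term of $I_j$ by exactly $\pi^*(I_j)\big(\sigma^*(I_j,a_j)y_{j+1}-y_j\big)$. These changes telescope over the hand to $\pi^*(z)y_{k+1}-y_1$.

Jensen's inequality gives $0\le y_j\le p_jy_{j+1}$, so $x_jy_j\le\ell\le1$ for every $j$. Using $-\ln Z\ge1-Z$ and $1-e^{-x}\ge x-x^2/2$ for $x\geq0$, we also have

$$x_jy_j\ge x_{j+1}y_{j+1}-\frac{x_{j+1}y_{j+1}^2}{2c_j}\ge x_{j+1}y_{j+1}-\frac1{2c_jx_{j+1}}.$$

Thus $\ell-y_1\le\sum_j1/(2c_jx_{j+1})$. Averaging over $a_j$ turns $1/x_{j+1}$ into $m(I_j)/x_j$. By (S7), the regret is $\mathbb E\sum_t(\ell-\pi^*(z)y_{k+1})$. It is therefore at most

$$\mathbb E\sum_t\sum_j\frac{m(I_j)}{2c_jx_j}\;+\;\mathbb E\sum_J\pi^*(J)V(J)\,\mathrm{KL}\big(\sigma^*(J)\,\|\,q(J)\big). \tag{S9}$$

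### The cost of exploring everywhere

By (S2), a visit to $J$ on hand $t$ contributes at most

$$\frac\eta2\left[\tilde\pi(J)\theta_t(J)+\sum_{I\prec J}\tilde\pi(I)\Theta_t(I)\cdot\frac{m(J)}{w(I)}\cdot\frac{\theta_t(J)}{\Theta_t(J)}\right]$$

to the first sum in (S9).

Fix $I$. Let $w_J(I)$ be the value of $w(I)$ just after $J\succ I$ was first seen. At every visit to $J$ we have $w(I)\ge w_J(I)$ and $\Theta_t(I)\le\Theta_T(I)$. The numbers $m(J)$ are the successive increases of $w(I)$, so $\sum_{J\succ I}m(J)/w_J(I)\le L$.

With (S6), the first sum is at most $\frac\eta2(1+4dL^2)\sum_I\tilde\pi(I)\Theta_T(I)$. By (S7) and (S1), its expectation is at most

$$\frac\eta2(1+4dL^2)\,dT\le3\eta d^2L^2T. \tag{S10}$$

### The cost of learning the patch

At an unchanged infoset, the KL term in (S9) is at most $-\ln(1-\kappa)\le2\kappa$. By (S2) and (S8), each visit has $\pi^*(J)c'\le2dA^2K/\eta$. There are at most $dT$ visits in all, so unchanged infosets contribute at most $4\kappa d^2A^2TK/\eta\le2K/\eta$.

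At any other infoset, the KL term is at most $\ln(A/\kappa)\le3L$. Let $\bar c(J)$ be the largest value that $c(J)$ takes. Between consecutive visits, the increase in $\ln c(J)$ is at most the increase in $\ln\Theta(J)+\sum_{I\prec J}\ln w(I)$. This holds because the denominators in (S2) never decrease. The increases in $\ln c(J)$ therefore sum to at most $3dL+(d-1)L$.

After the first visit, $c'-c\le c'\ln(c'/c)$. The first visit contributes at most $\bar c(J)$ to $V(J)$, and so do all the terms $c'/T$ together. Hence

$$V(J)\le\big(2+3dL+(d-1)L\big)\bar c(J)\le5dL\,\bar c(J). \tag{S11}$$

For $J\in S\cup M$, (S2) and (S8) give $\pi^*(J)\bar c(J)\le Km(J)/\eta$. These terms sum to at most $Ks/\eta$.

Now fix $I\in S$, and let $s_I$ be the number of actions in its subtree, so that $w(I)\le s_I$. Because $\Theta(I)$ never decreases, (S2) gives, for $J\succ I$,

$$\bar c(J)\le\frac{s_I}{\eta\,\tilde\pi(I)}\sum_t\frac{\theta_t(J)}{\Theta_t(I)}.$$

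Condition on everything up to an arrival at $I$ on hand $t$. This fixes $\theta_t(I)$ and $\Theta_t(I)$. By importance weighting, the expectation of $\sum_{J\succ I}\pi^*(I,J)\theta_t(J)$ is $\theta_t(I)$ times the expected number of later decisions under $\sigma^*$. That number is at most $d-1$. Using (S6) and (S8),

$$\mathbb E\sum_{J\succ I}\pi^*(J)\bar c(J)\le\frac{Ks_I}{\eta}\,(d-1)\,4dL .$$

Summing over the whole patch gives $\mathbb E\sum_J\pi^*(J)\bar c(J)\le4d^2LKs/\eta$. By (S11), the second term of (S9) is at most

$$3L\cdot5dL\cdot\frac{4d^2LKs}{\eta}+\frac{2K}\eta\le\frac{125(2dA)^rd^3L^3s}{\eta}.$$

Adding (S10) proves the first bound. The tuned bound follows because $2\sqrt{375}<40$. □

## Proof of Theorem 2

Part (b) follows from (S4), because the output has $F\ge0$.

### Two facts about subtrees

For every P2 infoset $I$,

$$H(I):=\sum_{J\succeq I}\frac{\pi^*(I,J)\,N(J)}{\pi^\mu(I,J)}\le d\,N(I). \tag{S12}$$

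We show by induction that $H(I)\le hN(I)$ when P2 acts at most $h$ times from $I$ onward. The children $I'$ of $(I,a)$ have disjoint sets of leaves, so $\sum_{I'}H(I')\le(h-1)N(I,a)$. Therefore

$$H(I)=N(I)+\sum_a\sigma^*(I,a)\frac{N(I)}{N(I,a)}\sum_{I'}H(I')\le hN(I).$$

Next, let $\sigma_t,\tau_t,Q_t,\rho_t$ refer to the start of round $t$. Put $e_t(I)=\langle\sigma^*(I)-\sigma_t(I),Q_t(I)\rangle$, or zero if $\rho_t(I)=0$. Switching from $\sigma_t$ to $\sigma^*$ one infoset at a time, ancestors first, gives the standard decomposition behind counterfactual regret minimization (*20*):

$$u(\sigma^*,\tau_t)-u(\sigma_t,\tau_t)=\sum_I\pi^*(I)\rho_t(I)e_t(I). \tag{S13}$$

The terms at or below any one infoset $I$ sum to at most $\pi^*(I)\rho_t(I)$. Their sum is that probability times a difference of two conditional payoffs.

### Progress

Let $R$ be the number of rounds completed before $F(\sigma)\ge F(\sigma^*)-\varepsilon$ first holds, capped at $T$. Whether $t\le R$ is determined at the start of round $t$. In each such round, the left side of (S13) equals

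$$\hat u(\sigma^*,\tau_t)-F(\sigma_t)\ge F(\sigma^*)-F(\sigma_t)>\varepsilon .$$

We sum (S13) over $t\le R$. The terms fall into three groups, according to which infosets are open at the start of the round.

*Closed infosets outside the patch.* Here $\sigma_t=\sigma^0=\sigma^*$, so the terms vanish.

*Infosets at or below a closed root $I\in S$.* Their terms sum to at most $\pi^0(I)\rho_t(I)$, since $\pi^*(I)=\pi^0(I)$. Because $N(I)\le n$, the scout opens $I$ in this round with probability at least $\gamma\pi^0(I)\rho_t(I)/N(I)$. It is opened at most once. The expected total of these terms is thus at most $N(I)/\gamma$ for this root, and at most $n/\gamma$ over all roots.

*The remaining infosets.* Each such $J$ is open, and it stays in this group once it enters. It is marked with probability $\rho_t(J)/c_t(J)$, where

$$c_t(J)=\frac{d\,N(J)}{\sum_{I\preceq J,\ I\text{ open}}\pi^0(I)\,\pi^\mu(I,J)}.$$

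The denominator is positive, because $J$ lies at or below an open infoset that a scout reached. It never decreases, so $c_t(J)$ never increases. In expectation we may replace $\rho_t(J)e_t(J)$ by $c_t(J)e_t(J)$ in rounds where $J$ is marked, and by zero otherwise.

Projection is nonexpansive, so in a marked round

$$e_t(J)\le\frac{\|\sigma^*(J)-\sigma_t(J)\|^2-\|\sigma^*(J)-\sigma_{t+1}(J)\|^2}{2\alpha}+\frac{\alpha A}2 .$$

Multiply by $\pi^*(J)c_t(J)$ and sum over marked rounds and over $J$. By the marking probability and (S1), the terms $\alpha A/2$ contribute at most $(\alpha Ad/2)\,\mathbb ER$ in expectation.

The strategy at $J$ changes only in marked rounds, and the weights are nonincreasing. So the squared distances telescope to at most their weighted value when $J$ entered the group. Outside the patch that value is zero, because $J$ enters as soon as it is opened. At or below an open root $I\in S$, the squared distance is at most 2 and

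$$\pi^*(J)c_t(J)\le d\,\frac{\pi^*(I,J)N(J)}{\pi^\mu(I,J)}.$$

By (S12), these contributions total at most $d^2n/\alpha$.

Combining the three groups,

$$\varepsilon\,\mathbb ER\le\frac n\gamma+\frac{d^2n}\alpha+\frac\varepsilon2\,\mathbb ER .$$

Hence $\mathbb ER\le4Ad^3n/\varepsilon^2\le T/4$. By Markov's inequality, $R<T$ with probability at least 3/4. In that case the output has $F\ge F(\sigma^*)-\varepsilon$, and (S4) gives part (a).

### Cost

Only scouts query the game. Their expected number is $\gamma T=O(n/\varepsilon)$, and $\mathbb EW\le1+\ln n$. A scout examines at most $d$ infosets, using $O(dW)$ queries for each. These infosets are nested, so it opens subtrees with at most $W$ leaves below them. This proves the bounds on queries and on the rebuilt subtrees. Each query takes $O(A)$ operations to process.

Updating a marked $I$ takes $O(dA\,N(I))$ operations, including the computation of $Q$, the projection, and (S5). Each of at most $d$ infosets on the simulated hand is marked with probability $1/N(I)$. Steps 1 and 3 therefore take $O(d^2A)$ expected operations per round. Multiplying by $T$ proves part (c). □

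For the corollary, old leaves keep their chance and blueprint probabilities. Each new or changed leaf affects (S3) at no more than $d$ P1 infosets, at a cost of $O(A)$ each. This yields exact gifts for the new game. □

## Proof of Theorem 3

(a) We use the bandit lower bound of (*21*): for $T\ge K\ge2$, every algorithm has expected regret $\Omega(\sqrt{KT})$ against the best arm of some $K$-armed Bernoulli bandit.

Let $b$ be the largest power of two not exceeding $s/4$. P2 makes $r$ choices among $A$ actions, followed by $\log_2b$ binary choices. Chance then pays 0 or 1. This is a bandit with $A^rb$ arms. The best arm is played by adjusting $r$ infosets and rebuilding one subtree with $2b-2$ actions. That patch has order $r$ and size at most $s$.

For the other parts, stop the algorithm after 15 times its bound on expected queries. It then has a fixed budget of $q$ queries and succeeds with probability at least 0.6. In each construction we plant a uniformly random feature in a base game. For fixed random bits, the algorithm behaves as in the base game unless it reads a leaf whose payoff was altered.

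(b) Let $b$ and $n'$ be the largest powers of two not exceeding $1/(4\varepsilon)$ and $n$. Public fair coin flips select one of $b$ subgames. Each is a complete binary tree of P2 decisions with $n'$ leaves. All leaves pay 0 except one planted leaf, which pays 1. P1 never acts, so there are no gifts.

Rebuilding one subgame earns $1/b\ge4\varepsilon$. A successful output must therefore play to the planted leaf with probability at least 3/4 within its subgame. Any strategy does so for at most $b$ leaves. Thus $q+b\ge0.6\,bn'$, which gives $q=\Omega(n/\varepsilon)$.

(c) P1 publicly selects one of $K$ branches through a complete binary tree. P2 then has two actions. The blueprint action pays 1 and the other pays 0, except in one planted branch where the payoffs are exchanged. Rebuilding that branch guarantees 1.

A strategy guaranteeing more than 1/2 must favor the correct action in every branch. It can do so for at most one placement. Thus $q+1\ge0.6K$.

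(d) P2 has a single decision, with three actions. The blueprint takes the first, which pays 0. Each of the other two leads to a complete binary tree of P1 decisions with $K$ leaves. These leaves all pay 1, except one planted leaf that pays 0. The blueprint never reaches them, so every gift is zero. Adjusting the root to choose the tree without the planted leaf guarantees 1.

A successful output must put probability above 1/2 on that tree. The output for the base game does so for at most half of the placements. Thus $1/2+q/(2K)\ge0.6$, which gives $q\ge K/5$. □
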